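# Bounded confidence dynamics on closed manifolds: when graph control can enforce consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Euclidean space, bounded confidence agents can be driven to a consensus by a local control that keeps their interaction network connected. We determine the closed Riemannian manifolds on which this remains possible. The agents have a small confidence radius $\varepsilon$, move one at a time, have no memory and see only nearby opinions. The control may never separate two agents that are joined by a path. For populations of at least $C\varepsilon^{-d}$ agents in dimension $d$, we prove that such a control can enforce consensus from every connected configuration if and only if the manifold is simply connected. In that case a deterministic control, which uses a clock and a map of the manifold, succeeds in $O(1/\varepsilon)$ rounds however large the population is. This time is optimal up to a constant, and the exponent $d$ cannot be lowered in general. A noisy variant of the relaxed *no one left behind* dynamics needs neither clock nor map and succeeds almost surely. By contrast, controls that keep every link fail on every closed manifold.

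**Contents**

1. Introduction
2. Bounded confidence dynamics on a manifold
3. Obstructions to a consensus
4. The sweep - enforcing consensus
5. Noisy relaxed no one left behind
6. Conclusion and future work

A. Appendix

## 1 Introduction

In bounded confidence models, an agent listens only to those whose opinions are close to its own [10, 4]. The interaction network therefore changes with the opinions, and it typically breaks into clusters. Whether a consensus emerges depends largely on whether the network stays connected [17]. Many states on which a group might agree, such as phases, directions and orientations, do not form a vector space. For this reason opinion dynamics have also been posed on the circle [9] and on general compact manifolds [3].

Li, Motsch and Weber [12] proposed to enforce consensus in $\mathbb R^d$ by controlling the network locally. Their *no one left behind* (NOLB) dynamics are designed to keep every link. Their *relaxed* dynamics (RNOLB) are designed to keep only paths, so that a link may be dropped when a short detour replaces it. Related constraints are standard in robot rendezvous [1, 7]. The convergence argument in [12] relies on the convex hull of the opinions, which has no counterpart on a closed manifold. That paper ends by asking whether the two controls produce a consensus in other spaces, such as the circle.

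Much of what is known about consensus on manifolds concerns networks that are prescribed in advance [18, 20]. On spheres of dimension at least two, suitable gradient flows synchronize from almost every initial condition [14]. Markdahl [13] showed that the standard flows are multistable on long cycles if the manifold is not simply connected. The same happens if it contains a closed geodesic of locally minimal length, so simple connectivity is not sufficient for those flows. Recent work on rings also finds that the lengths of contractible closed geodesics affect the outcome [22]. For networks determined by proximity, Di Luna et al. [8] proved that deterministic anonymous robots without memory cannot always gather on a circle when they see at most half of it. We know of no earlier characterization of the manifolds on which a local, connectivity-preserving control can enforce consensus.

We give such a characterization for closed manifolds and small confidence radius $\varepsilon$. Our agents move one at a time and have no memory. We call a control *safe* if, in every configuration, it never separates agents that are joined by a path. We first show that keeping every link fails on all closed manifolds, and that the NOLB dynamics do not move at all from sufficiently dense data (Proposition 1). If the manifold is not simply connected, every safe local control fails as well (Theorem 1). This holds even for random, time-dependent controls that see almost as far as the injectivity radius.

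Our main result is the converse. On every simply connected closed manifold of dimension $d$, a safe control with range $2\varepsilon$ takes any configuration of $N\ge C\varepsilon^{-d}$ agents to a single point in $O(1/\varepsilon)$ rounds (Theorem 2). The order of the time is optimal, and on some manifolds so is the order of the population. This control uses a clock and a map of the manifold. Under the same assumptions, a noisy variant of RNOLB that uses neither reaches a consensus almost surely from every connected configuration (Theorem 3).

The converse does not follow from contracting the loops of the network one by one. A loop may have to grow before it can shrink, which requires spare agents. Moreover, two strands of the network that touch may be unable to separate, since no agent can see that they are also connected far away. We therefore make the population alternately fill a domain and retreat through the sublevel sets of a Morse function. The retreat is safe as long as it meets no saddle of index one. Such saddles are avoided by the Poincaré conjecture in dimension three and by general position in higher dimensions.

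Several ingredients have precedents. Noncontractible cycles are the obstruction in [13], and arguments that compare indistinguishable local views go back to Angluin [2]. Random moves filtered by a local connectivity test are used on a lattice in [6], and noise is used to promote agreement in [19].

## 2 Bounded confidence dynamics on a manifold

Let $M$ be a smooth, connected, closed Riemannian manifold of dimension $d\geq 1$, with injectivity radius $\iota$. Open balls of radius at most $\iota$ are contractible. We fix a confidence radius $\varepsilon<\iota/4$. Taking $\varepsilon$ small is the same as keeping the radius equal to $1$ and enlarging the space. Constants $C,c>0$ may change from line to line and never depend on $\varepsilon$ or $N$.

A configuration is a list of opinions $x=(x_1,\dots,x_N)\in M^N$. Two agents are *neighbors* if $\operatorname{dist}(x_i,x_j)\le\varepsilon$, and the shortest geodesic between them is then a *link*. A *path* is a chain of neighbors. The bounded confidence velocity of agent $i$ is

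$$
v_i=\sum_j a_{ij}\log_{x_i}x_j,\qquad a_{ij}=\frac{\Phi(\operatorname{dist}(x_i,x_j)/\varepsilon)}{\sum_k\Phi(\operatorname{dist}(x_i,x_k)/\varepsilon)}. \tag{1}
$$

The sums run over $i$ and its neighbors, and $\log$ is the inverse of the exponential map. The interaction function is measurable, with $0<\Phi_{\min}\le\Phi\le\Phi_{\max}$ on $[0,1]$.

**Definition 1.** A configuration is **connected** if any two agents are joined by a path. It is **$r$-dense** if every point of $M$ is within $r$ of an opinion. An evolution converges to a **consensus** if all opinions converge to the same point.

We divide time into *rounds*. In each round the $N$ agents are activated once each, one after another. The orders are arbitrary and fixed in advance. Independent random orders are covered by conditioning.

**Definition 2.** Let $R\ge\varepsilon$. The **view** of agent $i$ consists of the agents within distance $R$ of $x_i$, including $i$, together with their opinions. A **local control of range $R$** moves the active agent by at most $\varepsilon$. The law of its new opinion may depend only on its view, its label, $N$ and the time.

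**Definition 3.** A local control is **safe** if, for every time, active agent and configuration, agents joined by a path before the move are almost surely joined by a path after it. It **enforces consensus** if every connected configuration converges almost surely to a consensus, for all activation orders.

Safety is the requirement that motivates RNOLB in [12]. It refers to paths of any length, but it is equivalent to a local test.

**Definition 4.** A move of agent $i$ is **admissible** if, after the move, $i$ is joined to each of its former neighbors by a path that uses only agents of its former view.

**Lemma 1.** *Suppose $R+\varepsilon<\iota$. A local control of range $R$ is safe if and only if its moves are almost surely admissible.*

*Proof.* An admissible move replaces every lost link by a path, so it separates no one.

Conversely, suppose the control is safe, and let $i$ be active in a configuration $x$. Choose a point $z$ with $\operatorname{dist}(x_i,z)>R+\varepsilon$, and relocate to $z$ all agents outside the view of $i$. The view is unchanged, and so is the law of the move. In the modified configuration, $i$ must remain joined to its former neighbors. The agents at $z$ have no neighbor among the agents of the view, before or after the move. The joining paths therefore lie in the view, and they are also present when the move is made from $x$. ∎

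## 3 Obstructions to a consensus

### 3.1 Keeping every link

The continuous-time NOLB dynamics of [12] carry over to $M$ once differences are replaced by logarithms.

**Model 1 (NOLB).** Fix $0<r_*<1$ and write $u_{ij}=\log_{x_i}x_j$. Let $\mathcal B_i$ be the set of neighbors $j$ with $|u_{ij}|\ge(1-r_*)\varepsilon$ and $\langle v_i,u_{ij}\rangle\le0$. The dynamics are

$$
\dot x_i=P_{\mathcal C_i}(v_i),\qquad \mathcal C_i=\{w\in T_{x_i}M:\langle w,u_{ij}\rangle\ge0\text{ for all }j\in\mathcal B_i\},
$$

where $P_{\mathcal C_i}$ is the projection onto the cone $\mathcal C_i$.

In Euclidean space the extreme agents start the contraction. A closed manifold need not have extreme agents.

**Proposition 1.** *The following hold for small $\varepsilon$.*

1. *Every $(r_*\varepsilon/10)$-dense configuration is an equilibrium of Model 1.*
2. *Consider any evolution that never loses a link, and that is either continuous or made of moves of length at most $\varepsilon$. If it starts $\varepsilon/3$-dense, it stays $C\varepsilon$-dense. In particular, it does not converge to a consensus.*

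*Proof.* (1) Let $e\in T_{x_i}M$ be a unit vector. Some opinion $x_j$ lies within $r_*\varepsilon/10$ of $\exp_{x_i}((1-r_*/2)\varepsilon e)$. For small $\varepsilon$ this gives

$$
|u_{ij}-(1-r_*/2)\varepsilon e|\le r_*\varepsilon/5 .
$$

Hence $(1-r_*)\varepsilon\le|u_{ij}|\le\varepsilon$, and the angle between $u_{ij}$ and $e$ is less than $\pi/4$.

Suppose some $w\in\mathcal C_i$ has $\langle w,v_i\rangle>0$, and let $e$ bisect the angle between $-w$ and $-v_i$. The corresponding $u_{ij}$ has negative inner product with both $v_i$ and $w$. Thus $j\in\mathcal B_i$ and $w\notin\mathcal C_i$, a contradiction. So $v_i$ lies in the polar cone of $\mathcal C_i$, and its projection is zero.

(2) Embed $M$ in a Euclidean space and let $\Pi$ be a smooth retraction of a tubular neighborhood onto $M$. Take a partition of unity $(\beta_i)$ subordinate to the balls $B(x_i(0),\varepsilon/2)$. For each $p$, the agents with $\beta_i(p)>0$ are mutual neighbors at time $0$, and hence at all times. Therefore

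$$
F_t(p)=\Pi\Big(\sum_i\beta_i(p)x_i(t)\Big)
$$

is well defined, and it is within $C\varepsilon$ of $x_i(t)$ whenever $\beta_i(p)>0$.

The map $F_0$ is $C\varepsilon$-close to the identity. The maps $F_t$ either vary continuously or change by at most $C\varepsilon$ per move. Since maps closer than $\iota$ are homotopic, every $F_t$ has degree $1$ modulo $2$ and is onto. Every point of $M$ is thus within $C\varepsilon$ of an opinion. ∎

### 3.2 Keeping every path

A successful control must therefore release links. The next results show what it can never release.

**Definition 5.** A configuration is **wrapped** if some closed path, drawn with its links, is not contractible in $M$.

**Proposition 2.** *Let $\varepsilon\le R<\iota-\varepsilon$, and let $x'$ be obtained from $x$ by moving each agent at most $\varepsilon$. Suppose that the ends $i,j$ of every link of $x$, named in a suitable order, are joined in $x'$ by a path whose opinions lie within $R$ of $x_i$. If $x$ is wrapped, then so is $x'$.*

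*Proof.* The old link, the new path, and the geodesics from $x_i$ to $x_i'$ and from $x_j$ to $x_j'$ form a loop. Its pieces have length at most $\varepsilon$ and endpoints within $R$ of $x_i$. The loop therefore lies in $B(x_i,\iota)$ and is contractible.

Now replace each link of a noncontractible closed path of $x$ by the rest of its loop. The geodesics from old to new opinions cancel in pairs. What remains is a closed path of $x'$ in the same free homotopy class. ∎

**Theorem 1.** *Suppose $M$ is not simply connected and $\varepsilon\le R<\iota-\varepsilon$. Every $\varepsilon/3$-dense configuration is connected and wrapped. Under any safe local control of range $R$, a wrapped configuration almost surely stays wrapped, and its diameter never falls below $\iota-\varepsilon$.*

*Proof.* Given a smooth curve in $M$, mark points along it at spacing at most $\varepsilon/3$ and choose an agent within $\varepsilon/3$ of each. Consecutive agents are equal or neighbors. Applying this to a curve between two opinions shows that the configuration is connected. Applying it to a noncontractible loop gives a closed path homotopic to that loop, because each quadrilateral between the two lies in a ball of radius $2\varepsilon$.

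By Lemma 1, every move is almost surely admissible. Proposition 2 then shows that the configuration stays wrapped. Finally, if the diameter were less than $\iota-\varepsilon$, all links would lie in the contractible ball $B(x_1,\iota)$. ∎

*Remark 1.* The failure is typical for large populations. By a union bound over a net of $M$, independent uniform opinions are $\varepsilon/3$-dense with probability at least $1-C\varepsilon^{-d}e^{-cN\varepsilon^d}$.

*Remark 2.* Proposition 2 also covers simultaneous moves, provided that lost links are replaced by local detours. The same is true in continuous time. Suppose $x(t)$ is continuous and, for every $t$, the pair $x(t),x(s)$ satisfies the hypothesis for all $s>t$ close to $t$. Being wrapped then persists for a short time. It also passes to limits, because there are finitely many simple cycles, being neighbors is a closed condition, and nearby loops are homotopic. So it persists forever.

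## 4 The sweep - enforcing consensus

In this section $M$ is simply connected, so $d\ge2$. We first describe a motion of domains that does not depend on $\varepsilon$. We then show that the agents can follow it by admissible moves.

### 4.1 Schedules

We call a critical point of $f$ *round of index $\lambda$* if there are coordinates $(y,z)\in\mathbb R^\lambda\times\mathbb R^{d-\lambda}$, centered and orthonormal at that point, in which

$$
f=\text{const}-|y|^2+|z|^2 .
$$

**Definition 6.** A **peeling** is a triple $(f,a,b)$, with $f:M\to\mathbb R$ smooth and $a<b$, such that:

- $b$ is a regular value, and $\{f\le b\}$ is nonempty and connected;
- every critical point with value in $[a,b]$ is round, and either has index at least $2$, or has index $0$ and value $a$.

A **schedule** is a finite list of peelings $(f_k,a_k,b_k)$, $1\le k\le m$, such that

$$
\{f_1\le b_1\}=M,\qquad \{f_k\le a_k\}\subset\{f_{k+1}\le b_{k+1}\}\quad(k<m),\qquad \{f_m\le a_m\}=\{o\}
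$$

for some point $o$.

The population will spread over $\{f_k\le b_k\}$ and then retreat to $\{f_k\le a_k\}$. Retreating past a saddle of index one would cut a neck, which is why such saddles are excluded.

**Proposition 3.** *Every simply connected closed Riemannian manifold has a schedule.*

*Proof.* Take a Morse function $f$ with a single local minimum $o$, whose value at each critical point is the index of that point [15]. If $d=2$ or $3$, then $M$ is diffeomorphic to a sphere, by the classification of surfaces and Perelman's theorem [16]. In these dimensions we take $f$ with only two critical points.

We may assume that all critical points are round. Indeed, let $\varphi$ be a Morse chart at a critical point $p$. Choose a linear map $A$ of $T_pM$, with positive determinant, such that $d\varphi\circ A$ is an isometry. There is a diffeomorphism supported near $p$ that fixes $p$ and has derivative $A$ there. Composing $f$ with it makes $p$ round and changes no critical value or index.

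If $f$ has no critical point of index one, the single peeling $(f,0,d+1)$ is a schedule. Otherwise $d\ge4$. Put $H=\{f\le4/3\}$. We claim that there is a continuous path of diffeomorphisms $(\phi_s)_{0\le s\le1}$ of $M$ with

$$
\phi_0=\mathrm{id},\qquad \phi_1(H)\subset\{f<1/2\}. \tag{2}
$$

The set $B=\{f\le1/4\}$ is a disc, so $W=M\setminus\operatorname{int}B$ is simply connected. The descending manifolds of the saddles of index one meet $W$ in disjoint arcs $\gamma_l$ with endpoints on $\partial B$. The shell $\{1/4\le f<1/2\}$ is diffeomorphic to $S^{d-1}\times[0,1)$. It contains disjoint arcs $\gamma_l'$ that agree with $\gamma_l$ near their endpoints and otherwise avoid $\partial B$.

The two families of arcs are homotopic in $W$, relative to their ends. As $d\ge4$, Whitney's general position theorem [21] turns the homotopy into an isotopy: a crossing imposes $d$ conditions on only three parameters. The isotopy extension theorem [11] then gives an isotopy $(\chi_s)$ of $M$, starting at the identity and fixed on $B$, with $\chi_1(\gamma_l)=\gamma_l'$. Hence $U=\chi_1^{-1}(\{f<1/2\})$ is an open neighborhood of $B\cup\bigcup_l\gamma_l$.

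Let $\theta_s$ be the flow of $-\nabla f$. The compact sets $\theta_s(H)$ decrease with $s$. A point of their intersection has its whole backward orbit in $H$, and this orbit converges to a critical point of index at most one. So the intersection lies in $B\cup\bigcup_l\gamma_l$, and $\theta_s(H)\subset U$ for large $s$. Running $\theta$ and then $\chi$ proves (2).

All sublevel sets of $f$ are connected, since $f$ has only one local minimum. For a large integer $J$, uniform continuity gives $\phi_{(k-1)/J}(H)\subset\phi_{k/J}(\{f\le5/3\})$ for $1\le k\le J$. Therefore

$$
\big(f,\tfrac43,d+1\big),\qquad \big(f\circ\phi_{k/J}^{-1},\tfrac43,\tfrac53\big)\ \ (k=1,\dots,J),\qquad \big(f,0,\tfrac12\big)
$$

is a schedule. ∎

We need two quantitative properties of peelings. Their proof is in the appendix.

**Lemma 2.** *Let $(f,a,b)$ be a peeling and $D_t=\{f\le t\}$. There are $r_0,C>0$ with the following properties.*

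1. *If $t\in[a,b]$ and $p,q\in D_t$ satisfy $\operatorname{dist}(p,q)\le r_0$, then a curve in $D_t$ joins $p$ to $q$ and stays within $\frac32\operatorname{dist}(p,q)$ of $p$.*
2. *For $0<\delta\le1$ there are levels $b=t_0>\dots>t_K=a$, with $K\le C/\delta$, such that every point of $D_{t_k}$ is within $\delta$ of $D_{t_{k+1}}$.*

### 4.2 Filling a domain

From now on the range is $R=2\varepsilon$. Fix $\sigma\in(0,1]$ and put $\delta=\sigma\varepsilon/30$. Choose a maximal $\delta/2$-separated subset of $M$ and partition $M$ into its Voronoi *cells*, breaking ties in a fixed order. Each cell has diameter at most $\delta$ and contains a ball of radius $\delta/4$. Comparing volumes shows that there are $n\le C\varepsilon^{-d}$ cells. It also shows that a ball of radius $2\varepsilon$ meets at most $\kappa$ cells, where the integer $\kappa$ depends only on $M$ and $\sigma$.

Two distinct cells are *adjacent* if they contain points within $\delta$ of each other. Agents in equal or adjacent cells are within $3\delta$, so they are neighbors. For $D\subset M$, let $[D]$ be the set of cells that meet $D$. A configuration *fills* $D$ if its occupied cells are exactly those of $[D]$.

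The rules below tell an agent either to stay or to move to an adjacent cell. Their conclusions hold wherever the agent lands in that cell, a fact we will use in Section 5.

**Definition 7.** An agent in a cell $Q$ is a **keeper** if it is alone in $Q$, or if it is the only agent of $Q$ with a neighbor in some other cell $Q^*$.

This depends only on opinions within $\varepsilon+\delta$ of the agent, so it can be read from the view.

**Lemma 3.**

1. *If an agent is not a keeper, every move to an adjacent cell is admissible.*
2. *Consider a round in which keepers stay, every move changes the mover's cell, and no cell both loses and receives agents. In a cell that receives no one, at most $\kappa$ agents are keepers when activated.*

*Proof.* (1) Let $i$ leave $Q$, and let $j$ be a former neighbor. If $j$ is in $Q$, it is still a neighbor. Otherwise $j$ is in another cell $Q^*$, and some $w\ne i$ in $Q$ has a neighbor $w^*$ in $Q^*$. After the move, the chain $i,w,w^*,j$ joins $i$ to $j$. All its agents belong to the former view.

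(2) Let $Q$ be the cell. At most one agent is alone in $Q$ when activated. Suppose that $i$, and later $i'$, are both keepers on account of the same cell $Q^*$. Neither moves between the two activations. During that interval $i$ loses its neighbors in $Q^*$, while $i'$ gains one. So $Q^*$ both loses and receives agents, which is excluded. Thus each of the at most $\kappa$ relevant cells, including $Q$, accounts for at most one keeper. ∎

**Proposition 4.** *Let $D$ be $M$ or a compact connected domain with smooth boundary, and let $N\ge2\kappa n$. There is a local rule that takes any configuration lying in the cells of $[D]$ to one that fills $D$. It uses admissible moves and at most $C/\delta$ rounds.*

*Proof.* Any two points of $D$ are joined in $D$ by a curve of bounded length. The adjacency graph on $[D]$ therefore has a rooted spanning tree of depth $\ell\le C/\delta$. We collect the spare agents at the root and then distribute them.

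*Collection.* For $k=\ell,\dots,1$, spend one round on the following rule: an agent in a cell of depth $k$ moves to the parent cell unless it is a keeper. All other agents stay. By Lemma 3 the moves are admissible, and in the end every cell other than the root holds at most $\kappa$ agents. The root then holds at least $\kappa n$.

*Distribution.* Give each cell $Q$ a quota $\mu(Q)$, equal to $\kappa$ times the number of cells in its subtree. Then

$$
\mu(Q)=\kappa+\sum_{Q'\text{ child of }Q}\mu(Q'). \tag{3}
$$

For $k=0,\dots,\ell-1$, spend one round on the following rule: an agent in a cell of depth $k$ that is not a keeper moves to the first child that is below its quota, if there is one. All other agents stay. Lemma 3 applies again.

Suppose $Q$ begins its round with at least $\mu(Q)$ agents, and some child ends the round below quota. Then every agent of $Q$ that was not a keeper has moved. By Lemma 3 and (3), at least $\sum\mu(Q')$ agents have moved. But each child accepts at most its quota, and one has accepted fewer. This is a contradiction.

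By induction every cell reaches its quota. None is emptied afterwards, because a lone agent is a keeper. ∎

### 4.3 Peeling a domain

**Proposition 5.** *Let $(f,a,b)$ be a peeling and let $\varepsilon$ be small. There is a local rule that takes any configuration filling $\{f\le b\}$ to one filling $\{f\le a\}$. It uses admissible moves and at most $C/\delta$ rounds.*

*Proof.* Assume $2\varepsilon\le r_0$ and take the levels of Lemma 2. It suffices to pass from $D=D_{t_k}$ to $D'=D_{t_{k+1}}$ in one round.

By Lemma 2(2), each cell $Q\in[D]\setminus[D']$ is adjacent to a cell $Q'\in[D']$. Fix one such $Q'$ and send all agents of $Q$ there. Agents in cells of $[D']$ stay. Throughout the round, every cell of $[D']$ is occupied and every agent is in a cell of $[D]$. At the end the configuration fills $D'$.

To check admissibility, let $i$ move from $x_i\in Q$ to $Q'$, and let $j$ be a former neighbor. Choose $p\in Q'\cap D'$, so that $\operatorname{dist}(x_i,p)\le3\delta$. Since the cell of $j$ meets $D$, some $q\in D'$ is within $2\delta$ of $x_j$. Hence $\operatorname{dist}(p,q)\le\varepsilon+5\delta$.

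Join $p$ to $q$ in $D'$ by the curve of Lemma 2(1). Mark points along it, including its ends, with consecutive distances at most $\delta$. The cell of each marked point belongs to $[D']$, so it contains an agent other than $i$. Consecutive agents so chosen are within $3\delta$ of each other. The first is in $Q'$ and the last is within $3\delta$ of $x_j$. They therefore join $i$ to $j$ after the move. Their distances from the old opinion $x_i$ are at most

$$
3\delta+\tfrac32(\varepsilon+5\delta)+\delta<2\varepsilon,
$$

so they all belong to the former view. ∎

### 4.4 Emergence of a consensus

**Model 2 (Sweep).** Fix a schedule. For $k=1,\dots,m$, apply the rule of Proposition 4 to $\{f_k\le b_k\}$ and then the rule of Proposition 5 to $(f_k,a_k,b_k)$. In one final round, the agents in the cell of $o$ move to $o$. An agent stays if it has no instruction or if its prescribed move is not admissible.

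An agent needs its view, the round number and the fixed description of the cells and the schedule. It does not use labels or the value of $N$.

**Theorem 2.** *Let $M$ be simply connected and $\sigma\in(0,1]$. There are $\varepsilon_0,C>0$, depending only on $M$ and $\sigma$, such that the following holds for $\varepsilon\le\varepsilon_0$. The sweep is a deterministic safe local control of range $2\varepsilon$, with moves of length at most $\sigma\varepsilon$. For all activation orders, it takes every configuration of $N\ge C\varepsilon^{-d}$ agents, connected or not, to a single point in at most $C/\varepsilon$ rounds.*

*Proof.* Only admissible moves are made, so the control is safe. Each move has length at most $3\delta\le\sigma\varepsilon$. Choose $C$ so that $N\ge2\kappa n$.

Suppose that stage $k$ begins with all agents in cells meeting $\{f_k\le b_k\}$, as is the case for $k=1$. By Propositions 4 and 5, all prescribed moves are admissible and the stage ends with a configuration filling $\{f_k\le a_k\}$. By the definition of a schedule, the hypothesis then holds for stage $k+1$.

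After stage $m$ all agents are in the cell of $o$. They remain mutual neighbors during the final round, so those moves are admissible too. Each stage lasts at most $C/\delta$ rounds, and $m$ does not depend on $\varepsilon$. ∎

The time is optimal up to a constant. An opinion moves at most $\varepsilon$ per round, so a connected configuration containing two points at maximal distance needs at least $\operatorname{diam}(M)/(2\varepsilon)$ rounds.

The exponent in the population bound is also optimal in general. The following example is a taut net, in the spirit of Besicovitch's net that holds a sphere [5].

*Example 1.* Let $d\ge2$ and $K\ge1$. We construct a metric on $S^d$ and, for arbitrarily small $\varepsilon$, a connected configuration of at least $c\varepsilon^{-d}$ agents that no safe local control of range $K\varepsilon$ can move.

Let $\mathbb T=\mathbb R^{d-1}/\mathbb Z^{d-1}$. Embed $\mathbb T\times[-1,2]$ in $S^d$ and extend its flat product metric to the sphere. Fix an integer $L>2K$, and take $\varepsilon$ such that $1/(L\varepsilon)$ is a large integer. Let $\Lambda\subset\mathbb T$ be the grid of spacing $L\varepsilon$. Let $\Gamma$ be the union of the segments $\Lambda\times[0,1]$ and of the horizontal coordinate circles through $\Lambda\times\{0,1\}$.

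Place one agent at each point of $\Gamma$ whose coordinates are multiples of $\varepsilon$. This configuration is connected and has at least $L^{1-d}\varepsilon^{-d}$ agents. Its links join consecutive agents along $\Gamma$. A view has diameter less than $L\varepsilon$, so it contains at most one branch point of $\Gamma$.

Every agent $i$ is the midpoint of two neighbors $j,j'$ in some coordinate direction. Remove $i$ from its view and consider the components of $j$ and $j'$. Measured from $x_i$, that coordinate is at least $\varepsilon$ on one component and at most $-\varepsilon$ on the other. At least one component lies on the line through $j$ and $j'$. Hence $j,j'$ is the only pair, one from each component, at distance at most $2\varepsilon$.

After an admissible move, $i$ must have a neighbor in both components. It must therefore be within $\varepsilon$ of both $j$ and $j'$, which forces it to stay at $x_i$.

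## 5 Noisy relaxed no one left behind

### 5.1 Model introduction

The sweep is a planned intervention. We now show that the plan can be left to chance. In the next model the agents attempt bounded confidence steps, with arbitrarily rare and small perturbations, and the control only vetoes moves that are not admissible.

We call an agent *restless* if it sees an opinion at a distance in $(\varepsilon/2,2\varepsilon]$.

**Model 3 (Noisy RNOLB).** Fix $h\in(0,\frac12]$, $\eta\in(0,\frac12)$ and $\sigma\in(0,1]$. An active agent $i$ that is not restless proposes the bounded confidence step $\exp_{x_i}(hv_i)$, with $v_i$ given by (1). A restless agent proposes:

- the bounded confidence step, with probability $1-2\eta$;
- its current opinion, with probability $\eta$;
- a uniformly distributed point of $B(x_i,\sigma\varepsilon)$, with probability $\eta$.

The agent makes the proposed move if it is admissible for the range $2\varepsilon$, and otherwise stays.

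This is a safe local control. It does not depend on time or labels, and it uses only the geometry near the active agent. Some perturbation is needed: on a round sphere, agents equally spaced on a great circle have $v_i=0$.

### 5.2 Convergence to a consensus

We first treat populations that are already concentrated.

**Lemma 4.** *Let $\varepsilon$ be small, depending only on $M$. Suppose all opinions lie in a closed ball of radius $r\le\varepsilon/2$. Then bounded confidence steps are admissible and keep the opinions in this ball. After a full round of such steps, the opinions lie in a closed ball of radius $\rho r$, where $\rho<1$ depends only on $N$, $h$ and $\Phi$.*

*Proof.* Let $z$ be the center and $\psi=\frac12\operatorname{dist}(z,\cdot)^2$. For small $\varepsilon$, the eigenvalues of the Hessian of $\psi$ lie in $[\frac34,\frac54]$ on $B(z,2\varepsilon)$. Put $s_i=\sum_ja_{ij}\operatorname{dist}(x_i,x_j)^2$, so that $|v_i|^2\le s_i$. Taylor's formula along the links gives

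$$
\langle\nabla\psi(x_i),v_i\rangle\le\sum_ja_{ij}\psi(x_j)-\psi(x_i)-\tfrac38s_i .
$$

Applying it also along the step, and using $h\le\frac12$, we find

$$
\psi(\exp_{x_i}(hv_i))\le(1-h)\psi(x_i)+h\sum_ja_{ij}\psi(x_j)-\big(\tfrac38h-\tfrac58h^2\big)s_i\le\frac{r^2}2-\frac h{16}s_i . \tag{4}
$$

The new opinion is thus in the ball. All agents remain neighbors, so the move is admissible.

Now consider a full round. If at some activation all opinions are within $r/2$ of the active agent, they stay in that ball of radius $r/2$. Otherwise $s_i\ge\alpha r^2/4$ at every activation, where $\alpha=\Phi_{\min}/(N\Phi_{\max})$. By (4), the claim holds in both cases with $\rho=(1-h\alpha/32)^{1/2}$. ∎

**Theorem 3.** *Let $M$ be simply connected. There are $\varepsilon_0,C>0$, depending only on $M$ and $\sigma$, such that Model 3 enforces consensus whenever $\varepsilon\le\varepsilon_0$ and $N\ge C\varepsilon^{-d}$.*

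*Proof.* Let $\mathcal S$ and $\mathcal S_0$ be the sets of configurations contained in a closed ball of radius $\varepsilon/2$ and $\varepsilon/4$, respectively. In $\mathcal S_0$ no agent is restless, so Lemma 4 applies at all later times. After $k$ further full rounds, the opinions are confined forever to a ball of radius $\rho^k\varepsilon/4$. They therefore converge to a consensus. It remains to show that $\mathcal S_0$ is reached almost surely.

By safety, the configuration is always connected. Outside $\mathcal S$, every agent $i$ is restless. Indeed, some path from $i$ leaves the closed ball of radius $\varepsilon/2$ about $x_i$, and its first agent outside that ball is within $3\varepsilon/2$ of $x_i$.

Start at the beginning of any round, and consider the following event. Until the configuration enters $\mathcal S$, each active agent follows the instruction of a sweep started at that round, landing anywhere in the prescribed cell. From then on, each agent proposes the bounded confidence step.

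A prescribed cell lies in $B(x_i,\sigma\varepsilon)$ and occupies at least a fraction $c\in(0,1)$ of its volume. The prescribed moves are accepted, by Propositions 4 and 5. Hence each activation behaves as required with conditional probability at least $\beta=\min(c\eta,1-2\eta)$.

Let $T$ be the number of rounds in the sweep, and choose an integer $T'$ with $\rho^{T'}\le\frac12$. The sweep places all agents in one cell before its final round. So on this event $\mathcal S$ is entered within $T$ rounds, and by Lemma 4 the set $\mathcal S_0$ is entered within $T+T'$ rounds.

This has probability at least $\beta^{N(T+T')}$, uniformly over connected configurations. The probability of avoiding $\mathcal S_0$ during $k$ consecutive blocks of $T+T'$ rounds is therefore at most $(1-\beta^{N(T+T')})^k$, which tends to zero. ∎

We can now state the characterization.

**Corollary 1.** *Let $M$ be a connected closed Riemannian manifold of dimension $d\ge1$, and fix the parameters of Model 3. There are $\varepsilon_0,C>0$ such that, for $\varepsilon\le\varepsilon_0$, $N\ge C\varepsilon^{-d}$ and $2\varepsilon\le R<\iota-\varepsilon$, the following are equivalent.*

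1. *$M$ is simply connected.*
2. *The noisy RNOLB dynamics enforce consensus.*
3. *Some safe local control of range $R$ enforces consensus.*

*Proof.* Theorem 3 shows that (1) implies (2). A control of range $2\varepsilon$ is also one of range $R$, so (2) implies (3). For large $C$ there is an $\varepsilon/3$-dense configuration of $N$ agents, and Theorem 1 then shows that (3) implies (1). ∎

Under these assumptions, consensus can be enforced on spheres of dimension at least two, on complex projective spaces and on the special unitary groups, whatever the metric. It cannot be enforced on the circle, on tori, on real projective spaces or on $SO(3)$.

## 6 Conclusion and future work

On a closed manifold, the two kinds of graph control proposed in [12] have different powers. Keeping every link prevents a dense population from ever contracting. Keeping paths is enough exactly when the manifold is simply connected, for a large population of memoryless agents that move one at a time with a small confidence radius. The metric then affects only the constants. In particular, the contractible closed geodesics that trap gradient flows are no obstacle once enough spare agents are available.

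Several questions remain. The proof of Theorem 3 gives only a very large time bound, and we do not know whether a control with no clock and no map can match the time of the sweep. Our positive results are in discrete time with range $2\varepsilon$. It would be useful to have versions in continuous time, or with range $\varepsilon$. On manifolds that are not simply connected, we have not determined which unwrapped configurations can reach a consensus. Finally, our obstruction covers simultaneous moves only when lost links have local detours. We make no claim about controls that coordinate simultaneous cuts over long distances.

## A Appendix

*Proof of Lemma 2.* Let $S=f^{-1}([a,b])$, which is compact.

(1) Each $w\in S$ has a chart, centered and orthonormal at $w$, in which $f$ is either affine or of the round form with $\lambda\ne1$. At a regular point, take $f$ as one coordinate and then make an affine change. Restrict the chart to a coordinate ball on which Riemannian and Euclidean distances differ by a factor of at most $1.2$. Let $V_w$ be the concentric ball of one quarter the radius.

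By compactness there is $r_0>0$ such that every closed ball of radius $r_0$ meeting $S$ lies in some $V_w$. If the closed ball of radius $r_0$ about $p$ misses $S$, then $f<a$ on it, and a shortest geodesic to $q$ suffices.

Otherwise $p,q\in V_w$ for some $w$. Since $1.2^2<\frac32$, it is enough to find a curve that stays within Euclidean distance $|q-p|$ of $p$ and on which $f\le\max(f(p),f(q))$. Such a curve remains in the chart. If $f$ is affine or $\lambda=0$, take the straight segment.

If $\lambda\ge2$, write $p=(ru,z)$ and $q=(r'u',z')$, with $r,r'\ge0$ and unit vectors $u,u'\in\mathbb R^\lambda$. First follow

$$
p_s=\Big(\sqrt{(1-s)r^2+s\,r'^2}\;u,\ (1-s)z+sz'\Big),\qquad 0\le s\le1 .
$$

Convexity of $|z|^2$ gives $f(p_s)\le(1-s)f(p)+sf(q)$. Moreover,

$$
|p_s-p|^2\le(r'-r)^2+|z'-z|^2\le|q-p|^2 .
$$

Then rotate $u$ to $u'$ along a shortest arc of $S^{\lambda-1}$, which is connected because $\lambda\ge2$. During the rotation $f$ equals $f(q)$. The distance from $p$ is nondecreasing and ends at $|q-p|$.

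(2) Let $c_1,\dots,c_J$ be the critical values in $[a,b]$, and define the continuous increasing function

$$
\omega(t)=t+\sum_{l=1}^J\operatorname{sgn}(t-c_l)\sqrt{|t-c_l|}.
$$

Near a round critical point with value $c_l$ we have $|\nabla f|\ge c\sqrt{|f-c_l|}$. Elsewhere on $S$, $|\nabla f|$ is bounded below. Thus $1/|\nabla f|\le C\omega'(f)$ at all points of $S$ whose value is not critical. We claim that

$$
\operatorname{dist}(p,D_{t'})\le C\big(\omega(t)-\omega(t')\big)\qquad\text{for }a\le t'<t\le b,\ \ p\in D_t. \tag{5}
$$

By the triangle inequality, we may assume that $(t',t)$ contains no critical value. If $t'<f(p)<t$, follow the vector field $-\nabla f/|\nabla f|^2$ from $p$. Along this curve $f$ decreases at unit speed, so its length above level $t'$ is at most $C(\omega(t)-\omega(t'))$. The curve therefore converges to a point of $D_{t'}$, and (5) holds.

If $f(p)=t$, then $p$ is not a local minimum, because $t>a$. It is thus a limit of points of the previous kind, and (5) follows by continuity.

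Finally, choose the levels $t_k$ so that the numbers $\omega(t_k)$ divide $[\omega(a),\omega(b)]$ into $\lceil C(\omega(b)-\omega(a))/\delta\rceil$ equal parts. ∎
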